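# Private Non-Convex Optimization at a Cost Linear in the Littlestone Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-convex empirical risks are usually optimized in order to obtain a classifier. Under differential privacy, general methods for reaching a global minimum or a second-order stationary point need a sample size polynomial in the number of parameters. We show that the cost of releasing the classifier is instead at most linear, up to a logarithm, in the Littlestone dimension $d$ of the model. The result holds for every objective of bounded sensitivity. For second-order stationarity, $\tilde O(d/(\alpha\epsilon))$ records suffice to release the predictions of an $\alpha$-approximate local minimum, whatever the number of parameters. For binary classification we obtain excess empirical risk $O(d\log(n/\delta)/(n\epsilon))$, and we prove that this is optimal up to a constant factor for small $\epsilon$ and $\delta\le n^{-2}$. As a consequence, every class of Littlestone dimension $d$ is privately and properly PAC learnable from $\tilde O(d)$ examples. The best previous bound known to us is $\tilde O(d^5)$.

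**Keywords:** Differential Privacy · Empirical Risk Minimization · Non-Convex Optimization · Littlestone Dimension

## 1 Introduction

A basic question in private learning is how much data is needed to fit a model under differential privacy (DP) [9]. Its standard formulation is the following.

**Definition 1 (DP-ERM).** *Given a dataset $D=(x_1,\dots,x_n)\in\mathcal X^n$ and a loss $\ell$, privately find an approximate minimizer over $w\in\mathcal W$ of*
$$L(w,D)=\frac1n\sum_{i=1}^n\ell(w,x_i).$$

For non-convex losses, one measures either the excess empirical risk or the violation of local optimality conditions. Wang and Xu [22] took the second route. Their private trust region method finds an $\alpha$-second-order stationary point ($\alpha$-SOSP) in $\mathbb R^p$ from $\tilde O(p/(\alpha^{7/4}\epsilon))$ records, and they asked how far this can be reduced. Later work lowered both exponents. A factor $\sqrt p$ is nevertheless unavoidable when the parameter vector must be released, even for convex losses [2].

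The stated reason for seeking an SOSP in [22] is that it yields a good classifier. This suggests a different question: how many records are needed to release the *classifier* defined by a local or global minimum?

The natural complexity measure here is the Littlestone dimension $d$, because a binary class is privately learnable exactly when $d$ is finite [1, 5]. It never exceeds the logarithm of the number of classifiers, and it can be arbitrarily smaller. However, the known dependence on $d$ is a polynomial of degree five, even for the 0-1 loss on realizable data [19]. We show that a linear dependence suffices for any objective of bounded sensitivity.

**Our Contributions:** We introduce the Pruned Exponential Mechanism. For a model with $B$ possible predictions, it replaces the logarithm of the number of candidates, which the exponential mechanism pays, by $O(d\log(nB/\delta))$. We use it to prove the following.

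- The predictions of an $\alpha$-SOSP can be released from $\tilde O(d/(\alpha\epsilon))$ records. The bound does not involve $p$, the initial optimality gap or a domain radius (Theorem 3).
- When the predictions determine the loss, a parameter with excess empirical risk $\tilde O(d/(n\epsilon))$ can be released (Theorem 4).
- Private PAC learning to error $\alpha$ needs $\tilde O(d/(\alpha\epsilon))$ examples (Corollary 1).
- For binary classification, the worst-case excess empirical risk is $\Theta(\min\{1,d\log(1/\delta)/(n\epsilon)\})$ in the parameter range of Theorem 5.

These are results on sample complexity, and our algorithms are not computationally efficient. All proofs are in the Supplementary Material.

## 2 Related Work

**Private non-convex optimization.** After [22], the sample complexity for first-order stationary points was reduced to $\tilde O(\sqrt p/(\alpha^{3/2}\epsilon))$ [2]. Second-order guarantees were developed in [11, 17]. On bounded domains, an exponential-time warm start gives $\tilde O(p^{2/3}/(\alpha\epsilon))$ [18]. These methods release parameters, and their bounds are incomparable with ours.

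**Private selection.** The exponential mechanism [20] handles any objective of bounded sensitivity, at a cost logarithmic in the number of candidates. The large margin mechanism [7] improves on this when few candidates are nearly optimal. We allow infinitely many nearly optimal candidates.

**Littlestone classes.** Bun, Livni and Moran [5] gave the first private learner for these classes, with sample complexity at least exponential in $d$. Ghazi, Golowich, Kumar and Manurangsi [12] obtained $\tilde O(d^6)$ with a proper learner, and Lyu [19] obtained $\tilde O(d^5)$. This line of work, including its recent use for online prediction [21], selects from lists of size $2^{O(d^2)}$. A recent preprint [23] bounds private PAC sample complexity through a different parameter, which we do not compare with $d$ here.

We borrow several ideas. Comparing nested sublevel sets, and representing a subclass by its standard optimal prediction, come from [12]. Our minimizing cells play the role of its irreducible classes. The minimax step that makes the learner proper follows [4, 12]. The sets $U$ in the proof of Lemma 6 are specifying sets in the sense of Hegedűs [15]. The new ingredients are the pruning rule and the fact that its weighted output is almost monotone in its input.

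## 3 Preliminaries

### 3.1 Differential Privacy

Datasets $D\sim D'$ are neighbors if they differ in one record. Throughout, $0<\epsilon\le1$ and $0<\delta<1$.

**Definition 2 ([9]).** *An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal M(D)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(D')\in E)+\delta$ for all $D\sim D'$ and all events $E$.*

By induction, datasets that differ in at most $m$ records satisfy
$$\mathbb P(\mathcal M(D)\in E)\le e^{m\epsilon}\big(\mathbb P(\mathcal M(D')\in E)+m\delta\big).\tag{1}$$

A *score* is a function $q:\mathcal W\times\mathcal X^n\to[0,\infty)$ with $|q(w,D)-q(w,D')|\le1$ for all $w$ and all $D\sim D'$. We write $q^*(D)=\inf_wq(w,D)$.

### 3.2 Optimization

The next two assumptions, taken from [22], are used only for the statements about stationary points. There $\mathcal W=\mathbb R^p$.

**Assumption 1** For every $D$, the function $L(\cdot,D)$ attains its minimum.

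**Assumption 2** Each $\ell(\cdot,x)$ is twice differentiable, $G$-Lipschitz and $M$-smooth, and its Hessian is $\rho$-Lipschitz.

**Definition 3.** *A point $w$ is an $\alpha$-SOSP if $\|\nabla L(w,D)\|_2\le\alpha$ and $\lambda_{\min}(\nabla^2L(w,D))\ge-\sqrt{\rho\alpha}$.*

### 3.3 Predictors and Littlestone Dimension

Each $w\in\mathcal W$ defines a predictor $h_w:\mathcal Z\to\mathcal Y$, where $|\mathcal Y|=B\ge2$ is finite. The input set $\mathcal Z$ may be infinite unless stated otherwise. Let $\mathcal H=\{h_w:w\in\mathcal W\}$.

**Definition 4 ([16, 8]).** *Consider complete binary trees whose internal nodes carry inputs, and in which the two edges leaving a node carry different labels. A class shatters such a tree if every root-to-leaf path is consistent with some member of the class. The Littlestone dimension $\operatorname{Ldim}$ is the largest depth of a shattered tree, with $\operatorname{Ldim}(\emptyset)=-1$.*

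This number equals the optimal mistake bound in realizable online prediction [16, 8]. We assume $1\le d=\operatorname{Ldim}(\mathcal H)<\infty$.

**Lemma 1 ([14]).** *There is a universal constant $C_0$ with the following property. Let $\mathcal S$ be a family of subsets of a finite set, with VC dimension at most $v$, where $v\ge1$. For any distribution $P$ and any $0<\xi\le1/2$, some set of at most $C_0(v/\xi)\ln(2/\xi)$ points meets every $S\in\mathcal S$ with $P(S)>\xi$.*

## 4 Methodology

We first present the mechanism for an arbitrary score. We then apply it to stationary points and to the empirical risk.

### 4.1 The Pruned Exponential Mechanism

The exponential mechanism is private because sublevel sets interleave: level $t$ for $D$ lies inside level $t+1$ for a neighbor $D'$. Its error is large because these sets are large. We replace each sublevel set by a small weighted set of representatives, in a way that almost preserves inclusion.

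Fix an integer $k\ge2d+1$. The following four constructions do not depend on the data.

**Closure.** For $F\subseteq\mathcal Y^{\mathcal Z}$, let
$$\operatorname{cl}(F)=\{g:\text{ for every }U\subseteq\mathcal Z\text{ with }|U|\le k,\text{ some }h\in F\text{ agrees with }g\text{ on }U\}.$$
This operation is monotone and idempotent. It satisfies $F\subseteq\operatorname{cl}(F)$ and $\operatorname{cl}(\emptyset)=\emptyset$. Call $F$ *closed* if $F=\operatorname{cl}(F)$, and put $\mathcal G=\operatorname{cl}(\mathcal H)$.

**Cells.** Let $V$ be an assignment of labels to finitely many inputs, and let $F_V$ denote the members of $F$ that extend $V$. Define
$$\Phi(V)=2\operatorname{Ldim}(\mathcal H_V)+|V|.$$
We call $V$ a *cell* if $\mathcal H_V\ne\emptyset$ and $\Phi(V)\le2d$. The empty assignment is a cell, and every cell satisfies $|V|\le\Phi(V)\le2d$.

**Ranks.** For each $g\in\mathcal G$, fix a cell $V_g$ that minimizes $\Phi$ among the cells extended by $g$. The *rank* of $g$ is $\operatorname{rk}(g)=\Phi(V_g)\in\{0,\dots,2d\}$. We say that $c\in\mathcal G$ *covers* $g$ if $g$ extends $V_c$.

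**Pruning.** Given a closed set $H\subseteq\mathcal G$, go through the ranks from $2d$ down to $0$. Keep a member of $H$ unless a kept member of higher rank covers it. Let $A(H)$ be the set of kept members.

Finally, put
$$Q=\frac{18kB}{\delta},\qquad \pi(F)=\sum_{g\in F}Q^{\operatorname{rk}(g)}.$$
The analysis rests on one lemma.

**Lemma 2 (Almost monotone pruning).** *For all closed sets $H\subseteq H'\subseteq\mathcal G$,*
$$\pi(A(H))\le2Q^{2d}\qquad\text{and}\qquad\pi\big(A(H)\setminus A(H')\big)\le\frac\delta9\,\pi(A(H')).$$
*Moreover, $\pi(A(H))\ge1$ if $H\ne\emptyset$.*

Enlarging $H$ may remove representatives, but those removed have negligible weight compared with the new set.

**Algorithm 1** Pruned Exponential Mechanism

> **Input:** dataset $D$, score $q$, privacy parameters $\epsilon,\delta$, integer $k\ge2d+1$.
>
> 1. For each integer $t\ge0$, let $H_t(D)=\operatorname{cl}\{h_w:q(w,D)\le t\}$ and $A_t(D)=A(H_t(D))$.
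> 2. Draw a pair $(t,g)$ with $g\in A_t(D)$, with probability proportional to $e^{-\epsilon t/2}Q^{\operatorname{rk}(g)}$.
> 3. Output $g$.

By Lemma 2, each $A_t(D)$ is finite and the normalizing constant is positive and finite.

**Theorem 1.** *For every score $q$, Algorithm 1 is $(\epsilon,\delta)$-DP.*

**Theorem 2.** *For $0<\zeta<1$, let*
$$\tau=1+\frac2\epsilon\left(2d\ln\frac{18kB}\delta+\ln\frac2\zeta\right).\tag{2}$$
*With probability at least $1-\zeta$, the output $g$ of Algorithm 1 has the following property. For every set $U$ of at most $k$ inputs, there is a $w$ such that $h_w=g$ on $U$ and*
$$q(w,D)\le q^*(D)+\tau.$$

The cost is only logarithmic in $k$, so $U$ can contain the training set together with a much larger test set. On finite domains, of any size, the guarantee also extends to distributions.

**Lemma 3.** *Let $\mathcal Z$ be finite, let $0<\xi\le1/2$, and let $k\ge k_0(\xi):=\lceil4C_0d^2B\,\xi^{-1}\ln(2/\xi)\rceil$. Suppose that $F\subseteq\mathcal H$ and $g\in\operatorname{cl}(F)$.*

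1. *For every distribution $P$ on $\mathcal Z$, some $h\in F$ has $P(h\ne g)\le\xi$.*
2. *There is a distribution $\mu$ on $F$ with $\mathbb P_{h\sim\mu}(h(z)\ne g(z))\le\xi$ for every $z$.*

### 4.2 Releasing the Classifier of a Second-Order Stationary Point

**Theorem 3.** *Under Assumptions 1 and 2, run Algorithm 1 with*
$$q(w,D)=n\max\left\{\frac{\|\nabla L(w,D)\|_2}{2G},\ \frac{-\lambda_{\min}(\nabla^2L(w,D))}{2M}\right\}.\tag{3}$$
*The algorithm is $(\epsilon,\delta)$-DP. Suppose that*
$$n\ge2\tau\max\left\{\frac G\alpha,\frac M{\sqrt{\rho\alpha}}\right\}.\tag{4}$$
*Then, with probability at least $1-\zeta$, for every set $U$ of at most $k$ inputs there is an $\alpha$-SOSP $w$ of $L(\cdot,D)$ with $h_w=g$ on $U$.*

The point $w$ may depend on $U$. Under the conditions of Lemma 3, it follows that for every test distribution, $g$ agrees with the classifier of some $\alpha$-SOSP on all but a $\xi$ fraction of inputs.

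### 4.3 Releasing Parameters

Now let $\mathcal Z$ be finite, and suppose that each record $x$ contains an input $z(x)\in\mathcal Z$. Let $0<\zeta\le1/2$.

**Algorithm 2** Proper Pruned Exponential Mechanism

> **Input:** dataset $D$, score $q$, parameters $\epsilon,\delta,\zeta$.
>
> 1. Set $k=\max\{n,\,2d+1,\,k_0(\zeta/n)\}$.
> 2. Independently of $D$, fix for each $g\in\mathcal G$ a distribution $\mu_g$ given by Lemma 3 with $F=\mathcal H$ and $\xi=\zeta/n$.
> 3. Run Algorithm 1 to obtain $g$, and draw $h\sim\mu_g$.
> 4. Output a parameter $\hat w$ with $h_{\hat w}=h$, chosen by a fixed rule.

**Theorem 4.** *Algorithm 2 is $(\epsilon,\delta)$-DP. For its value of $k$, (2) gives $\tau=O\big(\frac d\epsilon\ln\frac{ndB}{\delta\zeta}\big)$. Each of the following conclusions holds with probability at least $1-2\zeta$.*

1. *Suppose that $\ell$ takes values in $[0,1]$, and that $h_w(z(x))=h_{w'}(z(x))$ implies $|\ell(w,x)-\ell(w',x)|\le\gamma$. With the score $q=nL$,*
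$$L(\hat w,D)-\inf_wL(w,D)\le\gamma+\tau/n.$$
2. *Suppose that Assumptions 1 and 2 and condition (4) hold. Suppose also that whenever $h_w(z(x))=h_{w'}(z(x))$, the gradients of $\ell(\cdot,x)$ at $w$ and $w'$ differ by at most $\alpha$, and the Hessians differ by at most $\sqrt{\rho\alpha}$ in spectral norm. With the score (3), $\hat w$ is a $4\alpha$-SOSP.*

For classification losses, $\gamma=0$. For a general bounded loss on a finite data universe, one may take $z(x)=x$ and $h_w(x)=\lfloor\ell(w,x)/\gamma\rfloor$.

**Corollary 1.** *Let $\mathcal H$ be a binary class of Littlestone dimension $d$ on a countable domain. There is an $(\epsilon,\delta)$-DP algorithm that PAC learns $\mathcal H$ to error $\alpha\le1/2$, with probability at least $1-\zeta$, from*
$$O\left(\frac{d\ln\frac{d}{\alpha\epsilon\delta}+\ln\frac1\zeta}{\alpha\epsilon}\right)$$
*examples. In the agnostic setting, $O\big((\operatorname{VC}(\mathcal H)+\ln(1/\zeta))/\alpha^2\big)$ further examples suffice. On finite domains the learner can be made proper, with $\delta$ replaced by $\delta\zeta$ inside the logarithm.*

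*Remark 1.* Since $d\le\log_2|\mathcal H|$, our error exceeds that of the exponential mechanism by at most a logarithmic factor. It can be much smaller.

For example, consider models with at most $s$ nonzero weights, each taken from a set of $b$ values. Suppose that each input activates at most $m$ of the $p$ features, and that the prediction is any fixed function of the input and the active weights. Then $d=O(s\log(2mb))$, independently of $p$.

To see this, run a weighted plurality vote over weight vectors, starting from the zero vector with vote $1$. After a mistake, replace each wrong voter by its at most $mb$ extensions by one active nonzero weight. Give each extension a $1/(2mb)$ share of that voter's vote. Every mistake multiplies the total vote by at most $3/4$, while some restriction of the target always retains a vote of at least $(2mb)^{-s}$.

## 5 Lower Bound

Both the factor $d$ and the logarithm multiplying it are necessary.

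**Theorem 5.** *Let $d\ge2$, $n\ge32d$, $\epsilon\le1/32$ and $\delta\le n^{-2}$. There is a binary class on a finite domain, of Littlestone dimension at most $d$, with the following property. For every $(\epsilon,\delta)$-DP algorithm that outputs an arbitrary classifier, there is a realizable dataset of size $n$ on which, with probability at least $1/2$, the empirical error is at least*
$$\frac1{960}\min\left\{1,\frac{d\ln(1/\delta)}{n\epsilon}\right\}.$$

*Remark 2.* In this range, Theorem 4 with $\zeta=1/n$ gives expected excess risk $O(d\ln(1/\delta)/(n\epsilon))$. The worst-case rate over classes of dimension $d$ is therefore determined up to a universal constant. It is the same for proper and improper algorithms, and for realizable and arbitrary data. Particular classes, such as thresholds, can be easier.

## 6 Conclusion

Privately releasing the predictor at an optimum of a non-convex objective has a cost at most linear in the Littlestone dimension, up to a logarithm. This covers both second-order stationarity and global minimization, and the resulting rate for classification is optimal.

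Our results do not settle the worst-case question of [22] for parameter vectors, and they give no gain for models whose Littlestone dimension is large. Two further problems are to find efficient implementations for structured classes and to obtain a scale-sensitive version for real-valued predictors.

## Supplementary Material

### A Proof of Lemma 2

Fix a cell $V$ and an input $z$. There is at most one label $y$ for which $\{h\in\mathcal H_V:h(z)=y\}$ has the same Littlestone dimension as $\mathcal H_V$. Indeed, two such labels would give a deeper shattered tree with root $z$.

Let $\sigma_V(z)$ be this label if it exists, and a fixed default label otherwise. Restricting $\mathcal H_V$ to any label other than $\sigma_V(z)$ then lowers the dimension. If $V$ already assigns a label to $z$, then $\sigma_V(z)$ is that label.

**Lemma 4.** *Let $V$ be a cell, and let $g\in\mathcal G_V$ satisfy $g(z)\ne\sigma_V(z)$. Then $V'=V\cup\{(z,g(z))\}$ is a cell and $\Phi(V')\le\Phi(V)-1$. Consequently, for all $c,g\in\mathcal G$:*

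- *(a) $\sigma_{V_c}=c$.*
- *(b) If $c$ covers $g$ and $g\ne c$, then $\operatorname{rk}(g)<\operatorname{rk}(c)$.*

*Proof.* We have $|V'|\le2d+1\le k$ and $g\in\operatorname{cl}(\mathcal H)$, so $\mathcal H_{V'}\ne\emptyset$. Passing from $V$ to $V'$ lowers the dimension by at least one and adds one input. Hence $\Phi(V')\le\Phi(V)-2+1$.

For (a), suppose that $c(z)\ne\sigma_{V_c}(z)$ for some $z$. Then $c$ extends a cell with smaller $\Phi$ than $V_c$, which contradicts the choice of $V_c$.

For (b), choose $z$ with $g(z)\ne c(z)=\sigma_{V_c}(z)$ and apply the first statement with $V=V_c$. ∎

Every $g\in\mathcal G$ covers itself. Together with Lemma 4(b) and the pruning rule, this gives two properties for every closed $H\subseteq\mathcal G$:

- **(P1)** Every member of $H$ is covered by a member of $A(H)$.
- **(P2)** No member of $A(H)$ covers a different member of $A(H)$.

**Lemma 5.** *If $H\subseteq\mathcal G$ is closed, then every subset of $A(H)$ is closed.*

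*Proof.* Let $F\subseteq A(H)$ and $f\in\operatorname{cl}(F)$. Then $f\in\operatorname{cl}(H)=H$. By (P1), $f$ extends $V_c$ for some $c\in A(H)$.

Fix any input $z$. The inputs of $V_c$ together with $z$ number at most $2d+1\le k$. So some $g\in F$ agrees with $f$ on all of them. This $g$ extends $V_c$, and (P2) forces $g=c$.

Thus $c\in F$ and $c(z)=f(z)$. Since $z$ was arbitrary and $c$ does not depend on $z$, we get $f=c\in F$. ∎

**Lemma 6.** *Let $H\subseteq\mathcal G$ be closed and let $A=A(H)$. For every cell $V$,*
$$\pi(A_V\setminus\{\sigma_V\})\le\frac\delta9\,Q^{\Phi(V)}\qquad\text{and}\qquad\pi(A_V)\le2Q^{\Phi(V)}.$$

*Proof.* We use strong induction on the nonnegative integer $\Phi(V)$. Let $F=A_V\setminus\{\sigma_V\}$. By Lemma 5, $\sigma_V\notin\operatorname{cl}(F)$. So there is a set $U$ of at most $k$ inputs such that every member of $F$ differs from $\sigma_V$ somewhere on $U$. Therefore
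$$F\subseteq\bigcup_{z\in U}\ \bigcup_{y\ne\sigma_V(z)}\{g\in A_V:g(z)=y\}.$$

By Lemma 4, each nonempty set in this union equals $A_{V'}$ for a cell $V'$ with $\Phi(V')\le\Phi(V)-1$. When $\Phi(V)=0$ there is no such cell, so $F$ is empty. In all cases the induction hypothesis gives
$$\pi(F)\le kB\cdot2Q^{\Phi(V)-1}=\frac\delta9\,Q^{\Phi(V)}.$$

If $\sigma_V\in A_V$, then $\sigma_V$ extends the cell $V$, so its rank is at most $\Phi(V)$. Hence $\pi(A_V)\le(1+\delta/9)Q^{\Phi(V)}\le2Q^{\Phi(V)}$. ∎

*Proof of Lemma 2.* The bound $\pi(A(H))\le2Q^{2d}$ is Lemma 6 for the empty cell. If $H$ is nonempty, then so is $A(H)$ by (P1), and every weight is at least $1$.

Now let $g\in A(H)\setminus A(H')$. Since $g\in H'$, it is covered by some $c\in A(H')$, and $c\ne g$. By Lemma 4(a), this means $g\in A(H)_{V_c}\setminus\{\sigma_{V_c}\}$. Applying Lemma 6 to $H$ and each cell $V_c$ gives
$$\pi\big(A(H)\setminus A(H')\big)\le\sum_{c\in A(H')}\frac\delta9\,Q^{\Phi(V_c)}=\frac\delta9\,\pi(A(H')).\qquad∎$$

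### B Proofs of Theorems 1 and 2

For $E\subseteq\mathcal G$, put
$$W_D(E)=\sum_{t\ge0}e^{-\epsilon t/2}\,\pi(E\cap A_t(D)),\qquad Z_D=W_D(\mathcal G).$$
The output of Algorithm 1 lies in $E$ with probability $W_D(E)/Z_D$.

*Proof of Theorem 1.* Let $D\sim D'$ and $\kappa=\delta/9$. The score has sensitivity $1$ and closure is monotone, so $H_t(D)\subseteq H_{t+1}(D')$. Lemma 2 then gives
$$\pi(E\cap A_t(D))\le\pi(E\cap A_{t+1}(D'))+\kappa\,\pi(A_{t+1}(D')).$$
Multiplying by $e^{-\epsilon t/2}$ and summing over $t$, we obtain
$$W_D(E)\le e^{\epsilon/2}\big(W_{D'}(E)+\kappa Z_{D'}\big).$$
Exchanging the two datasets and taking $E=\mathcal G$ gives $Z_{D'}\le e^{\epsilon/2}(1+\kappa)Z_D$. Hence
$$\frac{W_D(E)}{Z_D}\le e^\epsilon(1+\kappa)\left(\frac{W_{D'}(E)}{Z_{D'}}+\kappa\right)\le e^\epsilon\,\frac{W_{D'}(E)}{Z_{D'}}+3e\kappa.$$
Since $3e\kappa\le\delta$, the algorithm is $(\epsilon,\delta)$-DP. ∎

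*Proof of Theorem 2.* Let $t_0=\lfloor q^*(D)\rfloor+1$. The set $H_t(D)$ is nonempty for every $t\ge t_0$, so $Z_D\ge\sum_{t\ge t_0}e^{-\epsilon t/2}$. By Lemma 2, for any $u\ge0$ the sampled level satisfies
$$\mathbb P(t\ge t_0+u)\le\frac{2Q^{2d}\sum_{t\ge t_0+u}e^{-\epsilon t/2}}{\sum_{t\ge t_0}e^{-\epsilon t/2}}\le2Q^{2d}e^{-\epsilon u/2}.$$
For $u=\tau-1$, the right-hand side equals $\zeta$. Outside this event $t\le q^*(D)+\tau$, and so
$$g\in\operatorname{cl}\{h_w:q(w,D)\le q^*(D)+\tau\}.$$
This is the asserted property. ∎

### C Proofs of Lemma 3, Theorems 3 and 4, and Corollary 1

*Proof of Lemma 3.* Consider the sets $S_h=\{z:h(z)\ne g(z)\}$ for $h\in F$. We first bound their VC dimension.

On any $m\ge1$ inputs, $\mathcal H$ has at most $(mB)^d$ label patterns. To see this, run an online learner with mistake bound $d$ through the inputs. A pattern is determined by the positions and correct labels of the at most $d$ mistakes, and there are at most $(1+m(B-1))^d\le(mB)^d$ possibilities.

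If the sets $S_h$ shatter $m$ points, it follows that $m\le d\log_2(mB)\le2d\sqrt{mB}$. Hence $m\le4d^2B$.

Given $P$, Lemma 1 supplies a set $U$ of at most $k$ inputs that meets every $S_h$ with $P(S_h)>\xi$. Some $h\in F$ agrees with $g$ on $U$, and this $h$ must have $P(S_h)\le\xi$. This proves part 1.

Part 2 follows from part 1 and the minimax theorem [6], applied to the finite game with payoff $\mathbf 1[h(z)\ne g(z)]$. ∎

*Proof of Theorem 3.* Replacing one record changes $n\nabla L(w,D)$ by at most $2G$. It changes $n\nabla^2L(w,D)$ by at most $2M$ in spectral norm. By the triangle inequality and Weyl's inequality, (3) is a score, so Theorem 1 gives privacy.

At a global minimizer the gradient vanishes and the Hessian is positive semidefinite. Thus $q^*(D)=0$. Any $w$ with $q(w,D)\le\tau$ satisfies
$$\|\nabla L(w,D)\|_2\le\frac{2G\tau}n\le\alpha,\qquad\lambda_{\min}(\nabla^2L(w,D))\ge-\frac{2M\tau}n\ge-\sqrt{\rho\alpha},$$
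by (4). The claim now follows from Theorem 2. ∎

*Proof of Theorem 4.* Algorithm 2 post-processes the output of Algorithm 1, so it is private.

Let $U=\{z(x_1),\dots,z(x_n)\}$, which has at most $k$ elements. With probability at least $1-\zeta$, Theorem 2 gives a $w$ with $q(w,D)\le q^*(D)+\tau$ and $h_w=g$ on $U$. Conditionally on $g$, a union bound shows that $h_{\hat w}=g$ on $U$ with probability at least $1-\zeta$. When both events occur, $h_{\hat w}$ and $h_w$ agree on every training input.

In part 1, $nL$ is a score, and
$$L(\hat w,D)\le L(w,D)+\gamma\le\inf_{w'}L(w',D)+\tau/n+\gamma.$$

In part 2, $w$ is an $\alpha$-SOSP, as in the proof of Theorem 3. Hence $\|\nabla L(\hat w,D)\|_2\le2\alpha$ and $\lambda_{\min}(\nabla^2L(\hat w,D))\ge-2\sqrt{\rho\alpha}$. So $\hat w$ is a $4\alpha$-SOSP. ∎

*Proof of Corollary 1.* Run Algorithm 1 with $k=\max\{n,2d+1\}$, using the number of training mistakes as the score. With probability at least $1-\zeta$, the empirical error of $g$ is within $\tau/n$ of the best in $\mathcal H$.

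Let $v=\operatorname{VC}(\mathcal H)\le d$. The classes $\mathcal G$ and $\mathcal H$ have the same patterns on every set of at most $k$ inputs, and $k\ge v+1$. Therefore $\operatorname{VC}(\mathcal G)=v$. By the standard VC inequalities [3], with probability at least $1-\zeta$, every $f\in\mathcal G$ satisfies
$$\operatorname{err}(f)\le2\,\widehat{\operatorname{err}}(f)+O\left(\frac{v\ln(n+1)+\ln(1/\zeta)}n\right)$$
and
$$|\operatorname{err}(f)-\widehat{\operatorname{err}}(f)|\le O\left(\sqrt{\frac{v+\ln(1/\zeta)}n}\right).$$

In the realizable case, for $n\ge2d+1$, the first inequality gives
$$\operatorname{err}(g)=O\left(\frac{d\ln(n/\delta)+\ln(1/\zeta)}{n\epsilon}\right).$$
In the agnostic case, the second inequality bounds the excess error by $\tau/n$ plus twice the uniform deviation. Solving for $n$ and rescaling $\zeta$ gives the stated bounds. For a proper learner, use Theorem 4 with $\gamma=0$ in place of Theorem 2. ∎

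### D Proof of Theorem 5

We take a product of the classes of lines that Feldman and Xiao [10] used for pure differential privacy.

**The class.** Let $b=\lfloor d/2\rfloor\ge d/3$, and let $N\ge128\,\delta^{-1/4}$ be prime. The domain consists of $b$ disjoint copies of $\mathbb F_N^2$, called blocks, and one dummy point. A hypothesis is $0$ at the dummy point, and on each block it is the indicator of a non-vertical line.

Consider the online learner that predicts $0$ on unseen points of a block until two positive points determine the line. It makes at most two mistakes per block. So the Littlestone dimension is at most $2b\le d$.

**The data.** Put
$$s=\left\lfloor\min\left\{\frac n{2b},\ \frac{\ln(1/\delta)}{8\epsilon}\right\}\right\rfloor.$$
The hypotheses give $n\ge64$, $\delta\le2^{-12}$ and $s\ge32$.

Independently in each block, choose a uniformly random affine map $\lambda:\mathbb F_N\to\mathbb F_N$ and then draw $s$ independent pairs of records. To draw a pair, choose $a$ uniformly from $\mathbb F_N$ and $y$ uniformly from $\mathbb F_N\setminus\{\lambda(a)\}$. Label $(a,\lambda(a))$ with $1$ and $(a,y)$ with $0$.

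Fill the rest of the dataset with copies of the dummy point, labeled $0$. The resulting dataset is realizable.

**A fixed classifier.** Say that a classifier *succeeds* on a block if it makes at most $s/4$ mistakes on that block's records. Fix a classifier $f$ and a block. Let $\bar f$ be the average of $f$ over the block, and let $f_\lambda$ be its average over the line.

The values $\lambda(a)$ are uniform and pairwise independent. Hence $\mathbb Ef_\lambda=\bar f$ and $\operatorname{Var}f_\lambda\le1/(4N)$. Chebyshev's inequality gives $\mathbb P(f_\lambda>\bar f+1/8)\le16/N$.

If $f_\lambda\le\bar f+1/8$, then the expected number of mistakes on one pair, given $\lambda$, is
$$1-f_\lambda+\frac{N\bar f-f_\lambda}{N-1}=1-\frac N{N-1}(f_\lambda-\bar f)\ge\frac34.$$
Given $\lambda$, the pairs are independent and each contributes between $0$ and $2$ mistakes. By Hoeffding's inequality [13], $f$ then succeeds with conditional probability at most $e^{-s/8}$. In total, a fixed classifier succeeds with probability at most $16/N+e^{-s/8}$.

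**A private classifier.** Replace the $2s$ records of one block by dummy records. The algorithm's output on this modified dataset is independent of that block's line and records, so the preceding bound applies to it.

Now apply (1) conditionally on all the data, and average. On the original dataset, the algorithm succeeds on this block with probability at most
$$e^{2s\epsilon}\left(\frac{16}N+e^{-s/8}+2s\delta\right)\le\frac18+e^{-s/16}+\delta^{1/4}\le\frac18+e^{-2}+\frac18<\frac25.$$
Here we used $e^{2s\epsilon}\le\delta^{-1/4}$, $2\epsilon\le1/16$ and $2s\delta\le n\delta\le\sqrt\delta$.

By Markov's inequality, with probability at least $1/2$ the algorithm succeeds on fewer than $4b/5$ blocks. Its empirical error is then at least
$$\frac{bs}{20n}\ge\min\left\{\frac1{80},\ \frac{d\ln(1/\delta)}{960\,n\epsilon}\right\}.$$
This probability is an average over realizable datasets, so the same bound holds for at least one of them. ∎
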